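\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite,amsmath,amssymb,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\K}{\mathsf{K}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\tC}{\widetilde{\mathcal{C}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bbL}{\mathbb{L}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\ee}{\mathrm{ee}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\re}{Re}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}

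\begin{document}
\title{Gradient Dominance on Controller Orbit Spaces:\\ A Dichotomy for LQG Direct Policy Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study direct policy optimization for continuous-time linear-quadratic Gaussian (LQG) control over the orbit space of dynamic controllers. Kraisler and Mesbahi equipped this space with the Krishnaprasad--Martin (KM) metric and proved local convergence of Riemannian gradient descent. We show that the global picture depends on the number of inputs and outputs. If the plant has one input or one output, the cost is gradient dominated in the KM metric on every set of minimal controllers, of a fixed order at least that of the plant, with bounded cost and closed-loop poles in a compact stable region. The constant is uniform up to non-minimal saddle points and non-minimal optima. For the same plants, a second coordinate-invariant metric gives a model-based, full-order gradient descent that converges from every stabilizing controller. With unit step, it halves the optimality gap at each iteration after a transient that we bound explicitly. Both conclusions fail for every plant with at least two inputs, at least two outputs, a minimal optimal controller and a reduced-order stabilizer. There the KM inequality is false, and no continuous, coordinate-equivariant, full-order descent iteration converges to the optimum from every minimal controller.
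\end{abstract}

\section{Introduction}

Direct policy optimization (PO) designs a feedback law by descending the closed-loop cost in the parameters of the controller. Its theory for the linear-quadratic regulator (LQR) rests on gradient dominance: the optimality gap is bounded by a multiple of the squared norm of the gradient \cite{fazel}. For linear-quadratic Gaussian (LQG) control this inequality is false in the Euclidean metric \cite{mohammadi,tang}. Minimal stationary controllers are optimal, but non-minimal ones can be saddle points, even with vanishing Hessian \cite{tang,escape}.

Kraisler and Mesbahi \cite{km} proposed to change the geometry. They showed that minimal controllers modulo coordinate transformations form a Riemannian manifold under a closed-loop version of the Krishnaprasad--Martin (KM) metric \cite{krishna}. They proved that Riemannian gradient descent (RGD) converges near a minimal, nondegenerate optimum. Their experiments show more: RGD also performs well at a saddle with vanishing Hessian and at a non-minimal optimum. Neither point belongs to the manifold, so the local theory does not explain this. Does the KM metric restore gradient dominance near such points? Can some coordinate-invariant geometry make full-order PO globally convergent?

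Other work does not settle these questions. The full-order cost has no suboptimal local minima \cite{zhengtang}, and its stationary points are optimal under a nondegeneracy condition \cite{benign}. For output estimation, a regularized gradient method converges globally at a sublinear rate \cite{umenberger}. A globally convergent method for LQG is available in the infinite-dimensional space of Youla parameters \cite{li}. In discrete time, gradient dominance has been studied for input--output history policies, either with added perturbations \cite{nakamata} or for gains that factor through the Kalman estimator \cite{fallah}. For general history gains it is posed as an open problem in \cite{sadamoto}.

In this paper we answer both questions. Let $n$, $m$ and $p$ be the numbers of states, inputs and outputs. When $\min(m,p)=1$, the KM metric does restore gradient dominance, uniformly up to the non-minimal controllers, provided that the cost is bounded and the closed-loop poles stay in a compact stable region (Theorem~\ref{thm:pl}). This does not make the algorithm of \cite{km} globally convergent. On certain plants it conserves the Cauchy index of the controller, whatever the step sizes (Proposition~\ref{prop:index}). We therefore give a second metric, whose gradient extends analytically across pole--zero cancellations. For $\min(m,p)=1$, the resulting RGD converges from every stabilizing controller, without regularization, randomization or a minimality assumption. Its iteration count is linear in $n$, up to a logarithm of the problem data (Theorem~\ref{thm:global}). When $\min(m,p)\ge2$, the optimum is minimal and a reduced-order stabilizer exists, the KM inequality fails. For these plants no other metric can yield a continuous, equivariant, full-order descent iteration that converges from every minimal controller (Theorem~\ref{thm:mimo}).

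Several ingredients are classical. We use polynomial controller coordinates and filtered input--output states, as in adaptive observers \cite{kreisselmeier} and in the history representations above. In these coordinates our iteration becomes a damped version of Kleinman's \cite{kleinman}. For $m=p=1$ it is the continuous-time form of Wilson's spectral factorization method \cite{wilson}. The point here is that it is a gradient descent on the LQG cost itself, with a contraction estimate that needs no lower bound on a covariance. The negative results build on the Cauchy index \cite{brockett}, whose role for continuous paths in PO was noted in \cite{umenberger}. They also use the orientation arguments of \cite{hazewinkel,tang} and a degeneration familiar from bounded-rank matrix optimization \cite{levin}.

\section{Preliminaries and Notation}

The plant and a controller $\K=(A_\K,B_\K,C_\K)$ of order $q$ are
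\begin{align*}
\dot x&=Ax+Bu+w, & y&=Cx+v,\\
\dot\xi&=A_\K\xi+B_\K y, & u&=C_\K\xi .
\end{align*}
The white noises $w,v$ are independent, with intensities $W\succeq0$ and $V\succ0$. The cost is the stationary value $J=\bbE[x^\T Qx+u^\T Ru]$, where $Q\succeq0$ and $R\succ0$. As in \cite{km}, we assume throughout that $(A,B)$ and $(A,W^{1/2})$ are controllable and that $(A,C)$ and $(A,Q^{1/2})$ are observable.

We write $\cG(s)=C(sI-A)^{-1}B$, and $\K(s)$ for the transfer function of $\K$. The set $\tC_q$ consists of the controllers for which
\[
A_\cl=\mat{A&BC_\K\\B_\K C&A_\K}
\]
is Hurwitz, and $\tC_q^{\min}$ of the minimal ones among them. Order zero means $u=0$. An invertible matrix $S$ acts by $\cT_S(\K)=(SA_\K S^{-1},SB_\K,C_\K S^{-1})$. The orbit space of $\tC_q^{\min}$ is denoted by $\mathcal C_q^{\min}$.

For Hurwitz $A'$, let $\bbL(A',Q')$ be the solution $P$ of $A'P+PA'^\T+Q'=0$. The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are those of $H_2$ and $H_\infty$, and $f^\sim(s)=f(-s)^\T$. Strictly proper rational functions with all poles in $\re s>0$ are called antistable. They are orthogonal to $H_2$.

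\subsection{The KM metric}

Let $\bV=(E,F,G)$ be a perturbation of $(A_\K,B_\K,C_\K)$, and set
\begin{align*}
W_c&=\bbL\big(A_\cl,\diag(I,B_\K B_\K^\T)\big),\\
W_o&=\bbL\big(A_\cl^\T,\diag(C^\T C,C_\K^\T C_\K)\big).
\end{align*}
With $\mathbf E=\left[\begin{smallmatrix}0&BG\\FC&E\end{smallmatrix}\right]$, the metric of \cite{km} is
\begin{multline}\label{eq:km}
\|\bV\|_\K^2=c_1\tr(W_o\mathbf EW_c\mathbf E^\T)\\
+c_2\tr(F^\T W_o^{22}F)+c_3\tr(GW_c^{22}G^\T),
\end{multline}
where the superscript selects the controller block. Here $c_1>0$ and $c_2,c_3\ge0$. To have a definite form, we take $c_3>0$ unless $B$ has full column rank, and $c_2>0$ unless $C$ has full row rank. The metric is coordinate-invariant on $\tC_q^{\min}$. We denote its gradient by $\nabla J$, so that $\|\nabla J\|_\K=\sup_{\bV\neq0}dJ(\bV)/\|\bV\|_\K$.

\subsection{The optimality gap}

Let $F_*$ and $L_*$ be the LQR and Kalman gains, so that $A_F=A+BF_*$ and $A_L=A-L_*C$ are Hurwitz. They depend continuously on the problem data. The optimal controller is $\K^*=(A_F-L_*C,L_*,F_*)$, with cost $J^*$. Let $\hat x$ be the Kalman estimate and $\varepsilon=u-F_*\hat x$. The innovation $\nu=y-C\hat x$ is white with intensity $V$, and
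\begin{equation}\label{eq:M}
\mat{u\\-y}=M\mat{\varepsilon\\-\nu},
\end{equation}
where
\begin{align*}
M&=I+\mat{F_*\\-C}(sI-A_F)^{-1}\mat{B&-L_*},\\
M^{-1}&=I-\mat{F_*\\-C}(sI-A_L)^{-1}\mat{B&-L_*}.
\end{align*}
We use the standard parameterization \cite[Chs.~12 and 14]{zhou}. The strictly proper stabilizing controllers correspond bijectively, through $\varepsilon=\Upsilon\nu$, to the stable strictly proper rational matrices $\Upsilon$. Moreover,
\begin{gather}
\K(s)=(M_{11}\Upsilon-M_{12})(M_{22}-M_{21}\Upsilon)^{-1},\label{eq:youla}\\
J-J^*=\|R^{1/2}\Upsilon V^{1/2}\|_2^2.\label{eq:gap}
\end{gather}

For real $\sigma$, let $\mathcal H(\K)$ be the block Hankel matrix whose $(i,j)$ block, for $1\le i,j\le n$, is the coefficient of $(\sigma-s)^{i+j-1}$ in the Taylor series of $\K(s)$ at $\sigma$. If $\sigma$ is not an eigenvalue of $A_\K$, then $\mathcal H(\K)=\cO(\K)\cR(\K)$. Here $\cO(\K)$ has block rows $C_\K(\sigma I-A_\K)^{-i}$, and $\cR(\K)$ has block columns $(\sigma I-A_\K)^{-j}B_\K$.

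\begin{lemma}\label{lem:limits}
(a) If $\tC_q$ is nonempty, $J$ attains its infimum on $\tC_q$.

(b) Suppose that $\K^*$ is minimal. There are $\sigma$ and $\epsilon_0>0$ such that every $\K\in\tC_n$ with $J(\K)<J^*+\epsilon_0$ is minimal, has no pole at $\sigma$, and satisfies $\det(\cO(\K^*)^\T\cO(\K))\ne0$. If $m=p=1$, we may also require that $\mathcal H(\K)$ have the signature of $\mathcal H(\K^*)$.
\end{lemma}
\begin{proof}
(a) Take a minimizing sequence $\K_j$. By \eqref{eq:gap}, a subsequence of $\Upsilon_j$ converges weakly in $H_2$, hence locally uniformly on $\re s>0$, to some $\Upsilon$. We have $|\Upsilon_j(s)|\le\|\Upsilon_j\|_2(2\re s)^{-1/2}$ and $M(\infty)=I$. Thus the matrix inverted in \eqref{eq:youla} is within $1/2$ of $I$ on a half-plane $\re s>\sigma_0$, and $\K_j(s)$ converges locally uniformly there.

The infinite Hankel matrix of Taylor coefficients of $\K_j(s)$ has rank at most $q$, and so does that of the limit. By Kronecker's theorem the limit is rational, of degree at most $q$. Solving \eqref{eq:youla} for $\Upsilon$ shows that $\Upsilon$ is rational. As it lies in $H_2$, it is stable and strictly proper. The limit is therefore stabilizing, and it is a minimizer by weak lower semicontinuity of \eqref{eq:gap}. Decoupled stable states bring its order up to $q$.

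(b) As $J(\K)\to J^*$ we have $\Upsilon\to0$, and hence $\mathcal H(\K)\to\mathcal H(\K^*)$ for a fixed large $\sigma$. Both $\cO(\K^*)$ and $\cR(\K^*)$ have rank $n$. So $\cO(\K^*)^\T\mathcal H(\K)\cR(\K^*)^\T$ is invertible when the gap is small. This forces $\K(s)$ to have degree $n$, and the remaining claims follow.
\end{proof}

\section{Direct PO for Single-input LQG}\label{sec:alg}

In this section $m=1$ and $q\ge n$. The case $p=1$ reduces to this one by duality. Indeed, the cost is unchanged if we replace $(A,B,C,Q,R,W,V)$ by $(A^\T,C^\T,B^\T,W,V,Q,R)$ and $\K$ by $\K^\T=(A_\K^\T,C_\K^\T,B_\K^\T)$.

\subsection{Extending the orbit space}

Assign to $\K$ the polynomial row vector
\[
\theta=\mat{d&N},\quad d=\det(sI-A_\K),\quad N=d\,\K(s).
\]
Then $\det(sI-A_\cl)$ equals
\[
\chi_\theta=\det(sI-A)\,(d-N\cG).
\]
Let $\cP_q$ be the set of all $\theta$ such that $d$ is monic of degree $q$, $\deg N<q$, and $\chi_\theta$ is Hurwitz. It is open in an affine space of dimension $q(1+p)$. The observer canonical form realizes every $\theta$, and so $\cP_q$ is the orbit space of observable stabilizing controllers. It contains $\mathcal C_q^{\min}$ as the open dense subset on which the entries of $\theta$ have no common root. Every $\K\in\tC_q$, minimal or not, has an image in $\cP_q$ with the same cost.

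\subsection{The equation-error metric}

Define the Hurwitz polynomials
\[
g=(s+1)^{q-n}\det(sI-A_L),\quad \chi_*=g\det(sI-A_F).
\]
The controller imposes the equation $\theta\col(u,-y)=0$. We measure a tangent vector $\Delta=[\delta d\ \ \delta N]$ by the error that it introduces in this equation:
\begin{equation}\label{eq:ee}
|\Delta|_\theta^2=2R\;\bbE\,\big|g^{-1}\Delta\col(u,-y)\big|^2 .
\end{equation}
Here $g^{-1}\Delta$ acts as a stable filter, and the expectation is taken in the closed loop of $\theta$. This form is coordinate-invariant by construction.

Like the KM metric, \eqref{eq:ee} uses the plant model. It can be defined without solving a Riccati equation, since it involves only $|g(i\omega)|^2$. For $q=n$, the return difference identity gives
\[
gg^\sim=aa^\sim\det(I+V^{-1}\cG_wW\cG_w^\sim),
\]
with $a=\det(sI-A)$ and $\cG_w=C(sI-A)^{-1}$. If $p=1$ as well, then $\col(u,y)=\col(N,d)\,g\chi_\theta^{-1}\nu$, so that
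\[
|\Delta|_\theta^2=2RV\,\big\|(N\,\delta d-d\,\delta N)/\chi_\theta\big\|_2^2 .
\]

Lemma~\ref{lem:lqr} shows that \eqref{eq:ee} is a Riemannian metric on $\mathcal C_q^{\min}$, and that its gradient $\nabla^\ee J$ extends analytically to $\cP_q$. Algorithm~\ref{alg} uses this extension, and its retraction is addition of polynomials.

\begin{algorithm}
\caption{RGD in the equation-error metric}\label{alg}
\begin{algorithmic}
\Require $\theta_0\in\cP_n$, step size $\tau\in(0,1]$
\For{$t=0,1,2,\dots$}
\State $\theta_{t+1}\gets\theta_t-\tau\,\nabla^\ee J(\theta_t)$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:lqr}
There are affine coordinates $k\in\bbR^{1\times q(1+p)}$ for $\theta$, a Hurwitz matrix $\cA$, a column $\cB$ and a matrix $\cL$ such that, with $\cA_k=\cA+\cB k$, the following hold.

(a) $\Phi_k:=1-k(sI-\cA)^{-1}\cB$ equals $\chi_\theta/\chi_*$. Also, $\theta\in\cP_q$ if and only if $\cA_k$ is Hurwitz.

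(b) Put $P_k=\bbL(\cA_k^\T,k^\T k)$, $X_k=\bbL(\cA_k,\cL\cL^\T)$ and $\eta_k=k+\cB^\T P_k$. If $\Delta$ has coordinates $\delta k$, then
\begin{gather*}
J-J^*=\tr(\cL^\T P_k\cL),\\
dJ(\Delta)=2\,\eta_kX_k\,\delta k^\T,\qquad |\Delta|_\theta^2=2\,\delta k\,X_k\,\delta k^\T .
\end{gather*}

(c) On $\mathcal C_q^{\min}$ we have $X_k\succ0$, and so $\nabla^\ee J=\eta_k$.
\end{lemma}
\begin{proof}
The matrix $\Pi=gM^{-1}$ is a monic polynomial matrix of degree $q$. Its determinant $g^{p}(s+1)^{q-n}\det(sI-A_F)$ is Hurwitz. Let $\theta^*$ be its first row and $\Lambda=\col(I,sI,\dots,s^{q-1}I)$. Define $k$ by $\theta=\theta^*-k\Lambda$. The block companion matrix $\cA$ of $\Pi$ is Hurwitz, and
\[
\Lambda\Pi^{-1}=(sI-\cA)^{-1}\mat{\cB&\cL_0}
\]
for constant $\cB$ and $\cL_0$. Hence
\begin{equation}\label{eq:phipsi}
g^{-1}\theta M=\theta\Pi^{-1}=\mat{\Phi_k&\Psi_k},
\end{equation}
where $\Psi_k=-k(sI-\cA)^{-1}\cL_0$. The first column of $M$ is $\col(1,-\cG)\det(sI-A)/\det(sI-A_F)$. Therefore $\Phi_k=\chi_\theta/\chi_*$. Since $\det(sI-\cA_k)=\Phi_k\det(sI-\cA)$, (a) follows.

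By \eqref{eq:M} and \eqref{eq:phipsi}, the controller equation reads $\Phi_k\varepsilon=\Psi_k\nu$. The signal $z=g^{-1}\Lambda\col(u,-y)=\Lambda\Pi^{-1}\col(\varepsilon,-\nu)$ then satisfies
\[
\dot z=\cA z+\cB\varepsilon-\cL_0\nu,\qquad \varepsilon=kz .
\]
With $\cL=R^{1/2}\cL_0V^{1/2}$ we get $X_k=R\,\bbE zz^\T$. This gives the formula for the metric, and \eqref{eq:gap} gives the one for the gap. Differentiating the Lyapunov equation of $P_k$ gives the formula for $dJ$.

Finally, $y$ has a nonsingular spectral density almost everywhere. So $|\Delta|_\theta=0$ implies $\delta d\,\K(s)=\delta N$. If $\K(s)$ has degree $q>\deg\delta d$, this forces $\Delta=0$.
\end{proof}

The cost is thus an LQR cost whose covariance $X_k$ degenerates at the non-minimal controllers. The usual gradient dominance constant \cite{fazel} degenerates with it, so a different estimate is needed.

\section{Gradient Dominance}\label{sec:pl}

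\begin{theorem}\label{thm:pl}
Let $\min(m,p)=1$ and $q\ge n$. Fix $\bar J<\infty$ and a compact subset $\mathcal D$ of the open left half-plane. There is $\mu>0$ such that
\begin{equation}\label{eq:pl}
\|\nabla J(\K)\|_\K^2\ \ge\ \mu\,\big(J(\K)-J^*\big)
\end{equation}
for all $\K\in\tC_q^{\min}$ with $J(\K)\le\bar J$ and with the eigenvalues of $A_\cl$ in $\mathcal D$. One $\mu$ serves for any compact set of problem data satisfying the standing assumptions, whether or not their optimal controllers are minimal.
\end{theorem}

Consequently, the KM gradient flow satisfies $J(t)-J^*\le e^{-\mu t}(J(0)-J^*)$ for as long as it exists and its poles remain in $\mathcal D$. Near a suboptimal stationary point, however degenerate, the KM gradient is bounded away from zero. The theorem also covers $q>n$, where the optimum is never minimal.

We prove the theorem in two steps. First we establish gradient dominance for \eqref{eq:ee}, in a form that also describes a finite step. Then we compare the two metrics. Take $m=1$, and define
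\[
\kappa(\theta)=\|\chi_\theta/\chi_*\|_\infty^2\ \ge1 .
\]

\begin{lemma}\label{lem:step}
Let $\theta\in\cP_q$, $\tau\in[0,1]$, $\gamma=\tau(2-\tau)$ and $k_+=k-\tau\eta_k$. Let the subscript $+$ denote evaluation at $k_+$, and no subscript evaluation at $k$. Then $\theta_+\in\cP_q$, and
\begin{gather}
\Phi^\sim\Phi_++\Phi_+^\sim\Phi=(2-\tau)\,\Phi^\sim\Phi+\tau,\label{eq:wilson}\\
P_+\preceq(1-\gamma/\kappa_+)\,P,\label{eq:contract}\\
J-J^*\le\kappa\;\eta X\eta^\T.\label{eq:plee}
\end{gather}
\end{lemma}
\begin{proof}
Since $\cB^\T P=\eta-k$, expanding gives
\begin{equation}\label{eq:lyap}
\cA_+^\T P+P\cA_+=-k_+^\T k_+-\gamma\,\eta^\T\eta .
\end{equation}
The pair $(\cA_+,k_+)$ is detectable because $\cA$ is Hurwitz. As $P\succeq0$, \eqref{eq:lyap} implies that $\cA_+$ is Hurwitz.

Let $\Omega=(sI-\cA_+)^{-1}$. For a constant matrix $Z$, put $e=k_+\Omega Z$ and $f=\eta\Omega Z$. By \eqref{eq:lyap},
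\begin{equation}\label{eq:norms}
\begin{aligned}
\|e\|_2^2&=\tr(Z^\T P_+Z),\\ \gamma\|f\|_2^2&=\tr\big(Z^\T(P-P_+)Z\big).
\end{aligned}
\end{equation}
The same equation gives
\[
\Omega^\sim(k_+^\T k_++\gamma\eta^\T\eta)\Omega=P\Omega+\Omega^\sim P .
\]
Multiply by $\cB^\T$ on the left and by $Z$ on the right, and add $e$ to both sides. Using $1+k_+\Omega\cB=1/\Phi_+$ and $k_++\cB^\T P=(1-\tau)\eta$, we obtain
\begin{equation}\label{eq:key}
\frac{e}{\Phi_+^\sim}+\gamma(\eta\Omega\cB)^\sim f=(1-\tau)f+\cB^\T\Omega^\sim PZ .
\end{equation}

First take $\tau=0$ and $Z=\cB$. With $\Gamma=\eta(sI-\cA_k)^{-1}\cB$, \eqref{eq:key} becomes
\begin{equation}\label{eq:gamma}
\Gamma+\Gamma^\sim=(\Phi^\sim\Phi)^{-1}-1 .
\end{equation}
For every $\tau$ we have $\Phi_+-\Phi=\tau\eta(sI-\cA)^{-1}\cB=\tau\Gamma\Phi$. Together with \eqref{eq:gamma}, this proves \eqref{eq:wilson}.

Next multiply \eqref{eq:key} by $\Phi_+^\sim$. Note that $\gamma\Phi_+\eta\Omega\cB=(2-\tau)(\Phi_+-\Phi)$. It follows that
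\[
e=\big((2-\tau)\Phi-\Phi_+\big)^\sim f+\text{an antistable term}.
\]
By \eqref{eq:wilson}, $|(2-\tau)\Phi-\Phi_+|^2=|\Phi_+|^2-\gamma$ on the imaginary axis. Projecting onto $H_2$ therefore gives
\[
\|e\|_2^2\le(\kappa_+-\gamma)\|f\|_2^2 .
\]
With \eqref{eq:norms}, this is \eqref{eq:contract}. For $\tau=0$ and $Z=\cL$, it is \eqref{eq:plee}.
\end{proof}

\begin{lemma}\label{lem:compare}
Let the problem data and $\theta\in\cP_q$ range jointly over a compact set. There is a constant $c$ with the following property. If $\theta$ is minimal and $\K$ is its observer canonical form, then every tangent vector $\Delta$ at $\theta$ is induced by some $\bV$ with $\|\bV\|_\K\le c\,|\Delta|_\theta$.
\end{lemma}
\begin{proof}
It suffices to work in a small neighborhood of one point of the compact set, which may be non-minimal. The symbol $\lesssim$ hides constants that are uniform on this neighborhood.

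A stabilizing controller is stabilizable. So we can fix $H_1$ such that $A_1=A_\K+B_\K H_1$ is Hurwitz throughout the neighborhood. Put $\Xi=(sI-A_1)^{-1}B_\K$ and $\zeta=y-H_1\xi$. Then
\[
\xi=\Xi\zeta,\qquad y=(I+H_1\Xi)\zeta,\qquad u=C_\K\Xi\zeta .
\]
The spectral density of $\zeta$ is bounded above for any bounded noise intensities. For the true intensities it is also bounded below. Indeed, by \eqref{eq:M}, the white signal $\nu$ is obtained from $\zeta$ by a bounded square filter.

Let $h=(s+1)^q$. Choose $H_2$ such that $A_2=A_\K+H_2C_\K$ has characteristic polynomial $h$. In observer form $H_2$ is bounded, and $\psi=C_\K(sI-A_2)^{-1}$ is a fixed row with entries $s^j/h$, $0\le j<q$. We have
\[
d/h=1+\psi H_2,\qquad (d/h)\,C_\K(sI-A_\K)^{-1}=\psi .
\]
Suppose that $(E,F,G)$ induces $\Delta$, and let $\delta\K$ be the variation of the transfer function. The row $r=(d/h)\,\delta\K\,(I+H_1\Xi)$ then equals
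\begin{equation}\label{eq:r}
r=G\Xi+\psi\big[(E+FH_1+H_2G)\Xi+F\big].
\end{equation}
It determines $\delta\K$ and hence, by minimality, $\Delta$. Moreover $\Delta\col(u,-y)=-h\,r\zeta$, and $|h/g|$ is bounded below on the imaginary axis. Hence $\|r\|_2\lesssim|\Delta|_\theta$.

Let $\Theta=(s-1)^q/h$. This function is inner, and $\Theta=1+\psi H_0$ for a fixed vector $H_0$. The entries of $\psi$ form a basis of $H_2\ominus\Theta H_2$. Thus there is an orthogonal decomposition
\[
r=\psi F'+\Theta r',
\]
where $r'$ is the stable part of $\Theta^\sim r$. The functions $\Theta^\sim$ and $\Theta^\sim\psi$ have poles only at $s=1$. The stable part of $(s-1)^{-j}\Xi$ is $(A_1-I)^{-j}\Xi$. So \eqref{eq:r} shows that $r'=G'\Xi$ for a constant row $G'$. By orthogonality,
\[
|F'|^2+\|G'\Xi\|_2^2\lesssim\|r\|_2^2 .
\]

Set $E'=(H_0-H_2)G'-F'H_1$ and $\bV=(E',F',G')$. By \eqref{eq:r}, $\bV$ produces the same $r$, so it induces $\Delta$. The Gramians $W_o$ and $W_c$ are bounded. Taking expectations under the noises that define $W_c$, we conclude that
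\begin{align*}
\|\bV\|_\K^2&\lesssim\bbE|G'\xi|^2+\bbE|E'\xi+F'Cx|^2+|F'|^2\\
&\lesssim\bbE|G'\xi|^2+|F'|^2\\
&\lesssim\|G'\Xi\|_2^2+|F'|^2\lesssim|\Delta|_\theta^2 .
\end{align*}
\end{proof}

\emph{Proof of Theorem~\ref{thm:pl}.}
Let $m=1$. The condition on the poles bounds $\kappa=\|\Phi\|_\infty^2$. The bound on the cost then bounds $\Psi=\Phi\Upsilon$ in $H_2$. By \eqref{eq:phipsi}, $\theta$ is bounded on a disc in the right half-plane, so its coefficients are bounded. Any limit of such $\theta$ has its closed-loop poles in $\mathcal D$. The pairs of data and $\theta$ under consideration therefore lie in a compact set to which Lemma~\ref{lem:compare} applies.

By invariance we may take $\K$ in observer form, and we may assume $J>J^*$. Apply Lemma~\ref{lem:compare} with $\delta k=\eta$. Lemma~\ref{lem:lqr} and \eqref{eq:plee} give
\[
\|\nabla J\|_\K^2\ge\frac{(2\eta X\eta^\T)^2}{2c^2\,\eta X\eta^\T}\ge\frac{2}{c^2\kappa}\,(J-J^*).
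\]

For $p=1$, transposition turns \eqref{eq:km} into a metric of the same form. It exchanges $c_2$ with $c_3$, and it exchanges the weights $I$ and $C^\T C$ in the two Gramians. The proof of Lemma~\ref{lem:compare} uses only that these weights are bounded. \hfill$\blacksquare$

\section{Convergence Analysis}\label{sec:conv}

We now take $q=n$. Then $\theta^*$ is the image of $\K^*$, and $\chi_*$ is the optimal closed-loop polynomial. Let $\alpha>0$ be the distance from its roots to the imaginary axis.

\begin{theorem}\label{thm:global}
Let $\min(m,p)=1$, $\theta_0\in\cP_n$ and $\tau\in(0,1]$. The iterates of Algorithm~\ref{alg} are stabilizing and converge to $\theta^*$. Moreover $\kappa(\theta_t)\to1$, and for every $t$,
\begin{equation}\label{eq:rate}
J(\theta_{t+1})-J^*\le\Big(1-\frac{\tau(2-\tau)}{\kappa(\theta_{t+1})}\Big)\big(J(\theta_t)-J^*\big).
\end{equation}
If $\tau=1$, then
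\[
J(\theta_t)-J^*\le2^{-(t-t_0)}\big(J(\theta_0)-J^*\big),\qquad t\ge t_0,
\]
where, for an absolute constant $C_0$,
\[
t_0=\Big\lceil C_0\,n\log\Big(2+\frac n\alpha\Big\|\frac{\chi_*}{\chi_{\theta_0}}-1\Big\|_2^2\Big)\Big\rceil .
\]
\end{theorem}

The initial controller may be a saddle point, and $\K^*$ need not be minimal. The bound $t_0$ depends only on $n$ and on the initial and optimal closed-loop poles. To obtain it we need two facts about rational functions.

\begin{lemma}\label{lem:bode}
Let $\Phi=\chi/\chi_*$, where $\chi$ is real, monic and Hurwitz of degree $2n$. Suppose that $|\Phi(i\omega)|\ge1$ for all $\omega$, and put $\beta=\lim_{s\to\infty}s(\Phi-1)$.

(a) For an absolute constant $C_1$,
\[
\beta\le\frac{C_1n}{2\pi}\int_\bbR\big(1-|\Phi(i\omega)|^{-2}\big)\,d\omega .
\]

(b) If $\beta\le\alpha/(256n)$, then $\|\Phi\|_\infty^2\le2$.
\end{lemma}
\begin{proof}
Let $f(\omega)=\log|\Phi(i\omega)|^2\ge0$. Bode's integral formula gives $\int f=2\pi\beta$.

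(a) The function $\log|\omega|$ has bounded mean oscillation \cite[Ch.~VI]{garnett}. For complex $z$, the function $\log|\omega-z|$ is a translate of it or a Poisson average of translates, so it obeys the same bound. Hence the mean oscillation of $f$ on any interval is at most $C_2n$, with $C_2$ absolute.

The set $\mathcal E=\{f>\log2\}$ is open and bounded. Consider the maximal dyadic intervals $I$ with $|\mathcal E\cap I|>|I|/4$. They are disjoint and cover $\mathcal E$. By maximality, $|\mathcal E\cap I|\le|I|/2$. Since $f\le\log2$ on half of $I$, the mean of $f$ on $I$ is at most $\log2+2C_2n$. Therefore
\[
\int_{\mathcal E}f\le4|\mathcal E|(\log2+2C_2n).
\]
Now use $1-e^{-f}\ge1/2$ on $\mathcal E$ and $1-e^{-f}\ge f/2$ off $\mathcal E$.

(b) The Poisson formula gives $\log|\Phi|\le\beta/b$ on the line $\re s=b>0$. Let $z_1,\dots,z_{2n}$ be the roots of $\chi_*$, and let $z_j'=2b-\bar z_j$ be their reflections in this line. The function
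\[
\Phi(s)\prod_j\frac{s-z_j}{s-z_j'}
\]
is bounded and analytic on $\re s\le b$, so its modulus there is at most $e^{\beta/b}$. Also $|i\omega-z_j'|\le(1+2b/\alpha)|i\omega-z_j|$. Hence
\[
\log\|\Phi\|_\infty^2\le2\beta/b+8nb/\alpha .
\]
For $b=\alpha/(32n)$, this is at most $1/2<\log2$.
\end{proof}

\emph{Proof of Theorem~\ref{thm:global}.}
Stability and \eqref{eq:rate} follow from Lemmas~\ref{lem:lqr} and~\ref{lem:step}. By \eqref{eq:contract}, $0\preceq P_t\preceq P_0$. The recursion
\[
k_{t+1}=(1-\tau)k_t-\tau\cB^\T P_t
\]
then shows that $k_t$, and with it $\kappa(\theta_t)$, is bounded. By \eqref{eq:contract} again, $P_t\to0$ geometrically. Hence $k_t\to0$ and $\kappa(\theta_t)\to1$.

Let $\tau=1$. On the imaginary axis, \eqref{eq:wilson} reads $|\Phi_+|^2=1+|\Phi_+-\Phi|^2$. So Lemma~\ref{lem:bode} applies to $\Phi_t$ for $t\ge1$, with $\beta_t=-k_t\cB\ge0$. First,
\[
\beta_1=\cB^\T P_0\cB=\|\Phi_0^{-1}-1\|_2^2 .
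\]
Next, $\beta_{t+1}-\beta_t=\eta_t\cB=\lim_{s\to\infty}s\Gamma_t$. Since $\Gamma_t$ is stable and strictly proper, this limit equals $\frac1{2\pi}\int2\re\Gamma_t(i\omega)\,d\omega$. By \eqref{eq:gamma} and Lemma~\ref{lem:bode}(a),
\[
\beta_{t+1}=\beta_t-\frac1{2\pi}\int\big(1-|\Phi_t|^{-2}\big)\le\Big(1-\frac1{C_1n}\Big)\beta_t .
\]
For a suitable $C_0$, we thus have $\beta_t\le\alpha/(256n)$ for all $t\ge t_0$. Then $\kappa(\theta_t)\le2$ by Lemma~\ref{lem:bode}(b), and \eqref{eq:rate} completes the proof. \hfill$\blacksquare$

\subsection{Limitation of RGD in the KM metric}

In view of Theorem~\ref{thm:pl}, one may ask why a second metric was needed. For $m=p=1$, minimal controllers are separated by their Cauchy index \cite{brockett}, which no continuous path of minimal controllers can change. A discrete step might be expected to jump over this barrier. The next result shows that the steps of \cite{km} need not do so, however long they are. Both weightings tested in \cite{km} have $c_2=c_3$.

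\begin{proposition}\label{prop:index}
Let $m=p=1$ and $c_2=c_3$. Suppose that $A$ is Hurwitz, that $\K^*$ is minimal, and that
\begin{equation}\label{eq:selfdual}
|C(i\omega I-A)^{-1}|=|\cG(i\omega)|\quad\text{for all }\omega,
\end{equation}
where the left side is a Euclidean norm. Then there are $\epsilon_0>0$ and a nonempty open set of $\K_0\in\tC_n^{\min}$ with the following property. Every sequence $\K_{t+1}=\K_t-\tau_t\nabla J(\K_t)$ in $\tC_n^{\min}$, with arbitrary real $\tau_t$, satisfies $J(\K_t)\ge J^*+\epsilon_0$ for all $t$.

If $CB\ne0$ and $\cG$ has no zeros on the imaginary axis, then \eqref{eq:selfdual} holds in suitable plant coordinates.
\end{proposition}
\begin{proof}
The metric \eqref{eq:km} involves the Gramians only through
\begin{align*}
\mathbf X(\K)&=\diag(C,I)\,W_c\diag(C,I)^\T,\\
\mathbf Y(\K)&=\diag(B,I)^\T\,W_o\diag(B,I).
\end{align*}
The first is the covariance of $(Cx,\xi)$ under unit noises. It depends on the plant only through $\cG$ and the disturbance spectrum $|C(i\omega I-A)^{-1}|^2$. The second is the same covariance for the transposed loop, whose disturbance spectrum is $|\cG(i\omega)|^2$. By \eqref{eq:selfdual}, $\mathbf Y(\K)=\mathbf X(\K^\T)$. As $c_2=c_3$, the map $\K\mapsto\K^\T$ is an isometry. It preserves the scalar transfer function, and hence $J$.

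For minimal $\K_0$ there is a unique $S$ with $\K_0^\T=\cT_S(\K_0)$, and uniqueness implies $S=S^\T$. The linear map $\K\mapsto\cT_S^{-1}(\K^\T)$ is an isometry that preserves $J$. It therefore fixes $\nabla J(\K)$ whenever it fixes $\K$. By induction, $\K_t^\T=\cT_S(\K_t)$ for all $t$.

Take $\sigma$ and $\epsilon_0$ from Lemma~\ref{lem:limits}(b). If $J(\K_t)<J^*+\epsilon_0$, then $\mathcal H(\K_t)=\cR(\K_t)^\T S\,\cR(\K_t)$, so $S$ has the signature of $\mathcal H(\K^*)$. But the signature of $S$ is locally constant in $\K_0$. Every signature occurs among the controllers $\epsilon\sum_{j=1}^n\pm(s+j)^{-1}$, which are stabilizing for small $\epsilon$. This gives the open set.

For the last claim, $|\cG|^2-\epsilon|C(i\omega I-A)^{-1}|^2\ge0$ for small $\epsilon>0$. By spectral factorization and observability, this function equals $|C(i\omega I-A)^{-1}b|^2$ for a real vector $b$. The change of coordinates $x\mapsto(\epsilon I+bb^\T)^{-1/2}x$ yields \eqref{eq:selfdual}.
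\end{proof}

\section{Plants with Several Inputs and Outputs}\label{sec:mimo}

We now show that the hypothesis $\min(m,p)=1$ cannot be removed from Theorems~\ref{thm:pl} and~\ref{thm:global}. The result applies, in particular, to every stable plant with $m,p\ge2$ whose optimal controller is minimal.

\begin{theorem}\label{thm:mimo}
Let $m,p\ge2$. Suppose that $\K^*$ is minimal and that $\tC_{n-1}$ is nonempty.

(a) For every $q\ge n$ there are $\K_\epsilon\in\tC_q^{\min}$ that converge, as $\epsilon\downarrow0$, to a suboptimal point of $\tC_q$, and satisfy $\|\nabla J(\K_\epsilon)\|_{\K_\epsilon}=O(\epsilon^2)$. Hence \eqref{eq:pl} fails for some $\bar J$ and $\mathcal D$.

(b) Let $\mathcal U$ be closed under coordinate transformations, with $\tC_n^{\min}\subset\mathcal U\subset\tC_n$. Let $\mathcal F:\mathcal U\to\mathcal U$ be continuous, commute with every $\cT_S$, and satisfy $J\circ\mathcal F\le J$. Then $\lim_tJ(\mathcal F^t(\K))>J^*$ for some $\K\in\tC_n^{\min}$.
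\end{theorem}

Part (b) covers RGD with any invariant metric, any equivariant retraction, and any continuous invariant step size rule that does not increase the cost. For $m=1$, Algorithm~\ref{alg} lifts through the observer form to such a map $\mathcal F$ on the observable controllers, and it converges from every point.

By Lemma~\ref{lem:limits}(a), $J$ has a minimizer $\K_0=(A_0,B_0,C_0)$ on $\tC_{n-1}$. By \eqref{eq:gap} the optimal transfer function is unique. It has degree $n$, so $J(\K_0)>J^*$. Under our standing assumptions, an uncontrollable or unobservable local minimizer of $J$ on any $\tC_q$ has cost $J^*$ \cite[Thm.~3.1]{zhengtang}. Hence $\K_0$ is minimal.

At $\K_0$, define
\begin{align*}
X&=\bbL(A_\cl,\diag(W,B_0VB_0^\T)),\\
Y&=\bbL(A_\cl^\T,\diag(Q,C_0^\T RC_0)),\\
\mathbf b&=X\mat{C^\T\\0}+\mat{0\\B_0V},\\
\mathbf c&=\mat{B^\T&0}Y+\mat{0&RC_0},
\end{align*}
and put $Z(\lambda)=\mathbf c(\lambda I-A_\cl)^{-1}\mathbf b$. Let $X_2$ be the controller block column of $X$, and $Y_2$ the controller block row of $Y$. The Euclidean gradients of $J$ with respect to $A_\K$, $B_\K$ and $C_\K$ are $2Y_2X_2$, $2Y_2\mathbf b$ and $2\mathbf cX_2$ \cite{tang}.

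For $\lambda>0$, append the state $\zeta=y/(s+\lambda)$. Its cross-covariance with $(x,\xi)$ is $(\lambda I-A_\cl)^{-1}\mathbf b$. The last gradient formula then gives, for $\rho\in\bbR^{m\times p}$,
\begin{equation}\label{eq:first}
J\Big(\K_0+\frac{\rho}{s+\lambda}\Big)=J(\K_0)+2\tr(\rho^\T Z(\lambda))+O(|\rho|^2).
\end{equation}
Residuals of this kind also appear in \cite{escape,li,zhengtang}. We need the following property.

\begin{lemma}\label{lem:rank}
The matrix $Z(\lambda)$ has rank at most one for $\lambda>0$.
\end{lemma}
\begin{proof}
Stationarity gives $Y_2X_2=0$, $Y_2\mathbf b=0$ and $\mathbf cX_2=0$. The two Lyapunov equations give
\[
A_\cl X_2=-X_2A_0^\T-\mathbf bB_0^\T,\quad Y_2A_\cl=-A_0^\T Y_2-C_0^\T\mathbf c .
\]
By minimality, $X_2$ has a left inverse $X_2^+$ and $Y_2$ has a right inverse $Y_2^+$. Set
\[
A'=A_\cl+\mathbf bB_0^\T X_2^++Y_2^+C_0^\T\mathbf c .
\]
Then $A'X_2=-X_2A_0^\T$ and $Y_2A'=-A_0^\T Y_2$. So $A'$ preserves the subspaces $\operatorname{im}X_2\subset\ker Y_2$, whose dimensions are $n-1$ and $n$. The larger one contains $\operatorname{im}\mathbf b$, and $\mathbf c$ vanishes on the smaller one. Therefore $\mathbf c(\lambda I-A')^{-1}\mathbf b$ factors through a one-dimensional space.

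The system matrices $\left[\begin{smallmatrix}\lambda I-A'&\mathbf b\\\mathbf c&0\end{smallmatrix}\right]$ and $\left[\begin{smallmatrix}\lambda I-A_\cl&\mathbf b\\\mathbf c&0\end{smallmatrix}\right]$ differ by row and column operations. Taking Schur complements proves the claim for all but finitely many $\lambda$. Continuity gives it for the rest.
\end{proof}

\emph{Proof of Theorem~\ref{thm:mimo}.}
(a) Choose $q-n+1$ distinct numbers $\lambda_i>0$ such that $-\lambda_i$ is not an eigenvalue of $A_0$ and $Z$ has constant rank near $\lambda_i$. Since $m,p\ge2$, Lemma~\ref{lem:rank} provides unit vectors $r_i\in\bbR^p$ and $l_i\in\bbR^m$ with
\begin{equation}\label{eq:hermite}
Z(\lambda_i)r_i=0,\quad l_i^\T Z(\lambda_i)=0,\quad l_i^\T Z'(\lambda_i)r_i=0 .
\end{equation}
The third identity follows from the first two: extend $r_i$ to a smooth section $r(\lambda)$ of $\ker Z(\lambda)$, and differentiate $Z(\lambda)r(\lambda)=0$.

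Let $\K_\epsilon$ be the parallel connection of $\K_0$ with the first-order systems $(-\lambda_i,\epsilon r_i^\T,\epsilon l_i)$. It is minimal and stabilizing for small $\epsilon>0$, and its limit has cost $J(\K_0)>J^*$. With $D=\diag(I_{n-1},\epsilon I)$ we can write $\K_\epsilon=(\bar A,D\bar B,\bar CD)$. Here $(\bar A,\bar B,\bar C)$ is minimal and independent of $\epsilon$, and $D$ commutes with $\bar A$. Every tangent vector has the form
\[
\bV_\epsilon=(D^{-1}ED^{-1},\,D^{-1}F,\,GD^{-1})
\]
for some $\bV=(E,F,G)$. Let $|\bV|$ denote the Euclidean norm.

We first bound the metric from below. Substitution shows that $\|\bV_\epsilon\|_{\K_\epsilon}^2$ is the expression \eqref{eq:km} for $\bV$, with $W_c$ evaluated at $(\bar A,\bar B,\bar CD^2)$ and $W_o$ evaluated at $(\bar A,D^2\bar B,\bar C)$. At $\epsilon=0$ both controllers are stabilizing, the first is controllable, and the second is observable. By the Popov--Belevitch--Hautus test, both Gramians have positive definite limits. Hence $\|\bV_\epsilon\|_{\K_\epsilon}\ge c|\bV|$, with $c>0$ independent of small $\epsilon$.

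Next we bound the differential, which depends on a tangent vector only through the variation of the transfer function. With $\bar\Omega=(sI-\bar A)^{-1}$, the variation along $\bV_\epsilon$ is
\[
G\bar\Omega\bar B+\bar C\bar\Omega F+\bar C\bar\Omega E\bar\Omega\bar B .
\]
By partial fractions, this equals
\[
\delta\K_0+\sum_i\Big(\frac{a_ir_i^\T+l_ib_i^\T}{s+\lambda_i}+\frac{e_i\,l_ir_i^\T}{(s+\lambda_i)^2}\Big).
\]
Here $\delta\K_0$ is induced by a tangent vector at $\K_0$. That vector and the coefficients $a_i,b_i,e_i$ are linear in $\bV$ and independent of $\epsilon$.

The cost of $\K'+\sum_i\rho_i/(s+\lambda_i)$ is a smooth function of $(\K',\rho,\lambda)$ near $\K'=\K_0$ and $\rho=0$. We differentiate it at $\rho_i=\epsilon^2l_ir_i^\T$ in the direction $\delta\K_0$, $\delta\rho_i=a_ir_i^\T+l_ib_i^\T$, $\delta\lambda_i=-e_i/\epsilon^2$. By stationarity of $\K_0$ and \eqref{eq:first},
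\begin{multline*}
dJ(\bV_\epsilon)=2\sum_i\big(a_i^\T Z(\lambda_i)r_i+l_i^\T Z(\lambda_i)b_i\\
-e_i\,l_i^\T Z'(\lambda_i)r_i\big)+O(\epsilon^2)|\bV| .
\end{multline*}
The sum vanishes by \eqref{eq:hermite}, which proves (a).

(b) Fix $\lambda>0$ such that $-\lambda$ is not an eigenvalue of $A_0$. For $\phi\in[0,\pi]$, let $r_\phi\in\bbR^p$ and $l_\phi\in\bbR^m$ have entries $(\cos\phi,\sin\phi,0,\dots,0)$. Let $\K^\phi$ be the parallel connection of $\K_0$ with $(-\lambda,\epsilon r_\phi^\T,\epsilon l_\phi)$. For small fixed $\epsilon>0$, this is a path in $\tC_n^{\min}$. Its ends are related by $\K^\pi=\cT_S(\K^0)$, with $S=\diag(I,-1)$.

Suppose that $J(\mathcal F^t(\K^\phi))\to J^*$ for every $\phi$. The convergence is monotone in $t$, so it is uniform by Dini's theorem. For some $t$, Lemma~\ref{lem:limits}(b) then shows that
\[
\phi\mapsto\det\big(\cO(\K^*)^\T\cO(\mathcal F^t(\K^\phi))\big)
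\]
is continuous and nowhere zero. But $\cO(\cT_S\K)=\cO(\K)S^{-1}$, and $\mathcal F$ commutes with $\cT_S$. So this function has opposite signs at $0$ and $\pi$, a contradiction. \hfill$\blacksquare$

\section{A Worked Example}

Take $A=-1$, $B=C=R=V=1$ and $Q=W=3$. Then $\K^*(s)=-1/(s+3)$, $J^*=4$ and $\chi_*=(s+2)^2$. Condition \eqref{eq:selfdual} holds. By the proof of Proposition~\ref{prop:index}, RGD in the KM metric with $c_2=c_3$ preserves the sign of $N=C_\K B_\K$. Starting from the stabilizing controller $1/(s+3)$, it never approaches the optimum.

Write $\chi_\theta=s^2+as+b$. By \eqref{eq:wilson}, Algorithm~\ref{alg} with $\tau=1$ is
\[
b_+=\frac{b^2+16}{2b},\qquad a_+=\frac{a^2+8+2b_+}{2a}.
\]
From the same initial controller it produces the following rounded values.
\[
\begin{array}{c|c|c}
t&\K_t(s)&J-J^*\\\hline
0&1/(s+3)&2.75\\
1&-1.75/(s+3.25)&1.6\cdot10^{-1}\\
2&-1.0691/(s+3.0309)&1.5\cdot10^{-3}\\
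3&-1.0008/(s+3.0004)&2.0\cdot10^{-7}
\end{array}
\]
The first step crosses the set of non-minimal controllers.

\section{Conclusion and Future Directions}

For plants with one input or one output, the KM metric restores gradient dominance on sets of bounded cost with poles in a compact stable region. A related metric gives a full-order RGD that converges from every stabilizing controller. For plants with several inputs and outputs, a minimal optimum and a reduced-order stabilizer, the inequality fails, and so does every continuous equivariant descent iteration at full order.

Two questions remain. Theorem~\ref{thm:mimo} does not exclude convergence from almost every initial controller, and we do not know whether the KM gradient flow has this property when $m,p\ge2$. Our analysis also assumes exact, model-based gradients, and it would be useful to have a version of Algorithm~\ref{alg} that estimates \eqref{eq:ee} from closed-loop data.

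\begin{thebibliography}{99}
\bibitem{fazel} M. Fazel, R. Ge, S. Kakade, and M. Mesbahi, ``Global convergence of policy gradient methods for the linear quadratic regulator,'' in \emph{Proc. ICML}, 2018.
\bibitem{mohammadi} H. Mohammadi, M. Soltanolkotabi, and M. R. Jovanovi\'c, ``On the lack of gradient domination for linear quadratic Gaussian problems with incomplete state information,'' in \emph{Proc. IEEE CDC}, 2021.
\bibitem{tang} Y. Zheng, Y. Tang, and N. Li, ``Analysis of the optimization landscape of linear quadratic Gaussian (LQG) control,'' arXiv:2102.04393, 2021.
\bibitem{escape} Y. Zheng, Y. Sun, M. Fazel, and N. Li, ``Escaping high-order saddles in policy optimization for linear quadratic Gaussian (LQG) control,'' in \emph{Proc. IEEE CDC}, 2022.
\bibitem{km} S. Kraisler and M. Mesbahi, ``Output-feedback synthesis orbit geometry: Quotient manifolds and LQG direct policy optimization,'' arXiv:2403.17157, 2024.
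\bibitem{krishna} P. S. Krishnaprasad and C. F. Martin, ``On families of systems and deformations,'' \emph{Int. J. Control}, vol. 38, 1983.
\bibitem{zhengtang} Y. Zheng and Y. Tang, ``No spurious local minima in full-order linear quadratic Gaussian control,'' arXiv:2609.32875, 2026.
\bibitem{benign} Y. Zheng, C.-F. Pai, and Y. Tang, ``Benign nonconvex landscapes in optimal and robust control, Part I: Global optimality,'' arXiv:2312.15332.
\bibitem{umenberger} J. Umenberger, M. Simchowitz, J. C. Perdomo, K. Zhang, and R. Tedrake, ``Globally convergent policy search over dynamic filters for output estimation,'' arXiv:2202.11659, 2022.
\bibitem{li} H. Li, X. Li, Y.-H. Ni, and X. Zhang, ``Policy optimization in the linear quadratic Gaussian problem: A frequency domain perspective,'' arXiv:2508.17252, 2025.
\bibitem{nakamata} T. Sadamoto and F. Nakamata, ``A globally convergent policy gradient method for linear quadratic Gaussian (LQG) control,'' arXiv:2312.12173, 2023.
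\bibitem{fallah} K. Fallah, L. F. Toso, and J. Anderson, ``On the gradient domination of the LQG problem,'' arXiv:2507.09026, 2025.
\bibitem{sadamoto} T. Sadamoto and T. Tanaka, ``Policy gradient method for LQG control via input-output-history representation: Convergence to $O(\epsilon)$-stationary points,'' arXiv:2510.19141, 2025.
\bibitem{kreisselmeier} G. Kreisselmeier, ``Adaptive observers with exponential rate of convergence,'' \emph{IEEE Trans. Autom. Control}, vol. 22, 1977.
\bibitem{kleinman} D. L. Kleinman, ``On an iterative technique for Riccati equation computations,'' \emph{IEEE Trans. Autom. Control}, vol. 13, 1968.
\bibitem{wilson} G. Wilson, ``Factorization of the covariance generating function of a pure moving average process,'' \emph{SIAM J. Numer. Anal.}, vol. 6, 1969.
\bibitem{brockett} R. W. Brockett, ``Some geometric questions in the theory of linear systems,'' \emph{IEEE Trans. Autom. Control}, vol. 21, 1976.
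\bibitem{hazewinkel} M. Hazewinkel, ``Moduli and canonical forms for linear dynamical systems II: The topological case,'' \emph{Math. Systems Theory}, vol. 10, 1977.
\bibitem{levin} E. Levin, J. Kileel, and N. Boumal, ``Finding stationary points on bounded-rank matrices: A geometric hurdle and a smooth remedy,'' \emph{Math. Program.}, vol. 199, 2023.
\bibitem{zhou} K. Zhou, J. C. Doyle, and K. Glover, \emph{Robust and Optimal Control}. Prentice Hall, 1996.
\bibitem{garnett} J. B. Garnett, \emph{Bounded Analytic Functions}. Springer, 2007.
\end{thebibliography}
\end{document}
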